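# A Short Proof of the Optimal Hat Theorem for T-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hörmann determined the optimal points of contact of a table-mountain hat for a T-concave density that is positive on the real line or on a half-line starting at its mode m. He also bounded the resulting expected number of iterations. We prove both results in a few lines, without differentiating. The key is that the area below any such hat equals f(m) times the width of the hat at one fixed level. Our bound is sharp for every transformation T and every value of f(m). It equals Hörmann's constant $t_o$ when f(m) = 1, and for all f(m) when T is the logarithm or one of his power transformations. For general T the dependence on f(m) cannot be dropped, as an example shows.

**AMS Subject Classification:** 65C10.
**CR Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Random number generation
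**General Terms:** Algorithms, Theory
**Additional Key Words and Phrases:** Transformed density rejection, points of contact, rejection constant

## 1. Introduction

Transformed density rejection builds a hat for a density f from three tangents of a concave function T(f(x)). Theorem 1 of Hörmann [6] says where the two outer tangents should touch, gives the area below the resulting hat, and bounds this area by a constant $t_o$. As reported in [6], the optimal points for T = log go back to Devroye [3, Theorem VII.2.6], with the bound $2t_o$. The bound e/(e−1) for the logarithm also appears in [4] and is restated in [8, Lemma 3].

The proof in [6] differentiates the area with respect to the point of contact and studies the sign of an expression containing the second derivative of T(f(x)). It then rescales f, solves two equations for an auxiliary density, and compares f with that density. We replace these steps by one observation: the area below the hat depends only on where the tangents cross a certain horizontal line. Optimality then follows because a concave function lies below its tangents, and the bound follows because it lies above its chords.

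Our area formula is a rearrangement of the one in [6], and what we add is its reading as a width. The same idea solves the classical problem of finding the extremal trapezoid cut off by a tangent, whose area is height times midline (see [1]). Bounding a density from below by a chord is standard. It underlies the log-concave estimates in [2], [4] and [5, Section 5], and the squeeze in [6]. The monograph [7] also has a chapter on the method, but we have not compared its proofs with ours. No result from these works is used in our proofs.

One point in [6] needs correction. The bound $t_o$ is stated there for every T, after a reduction to f(m) = 1, but rescaling a density need not preserve T-concavity. We prove the bound in its correct form, which gives $t_o$ for every T for which that claim is true. This includes all transformations used in the algorithms of [6].

Section 2 contains the theorem and its proof. Section 3 evaluates the bound for the usual transformations, shows that it is sharp, and gives the counterexample.

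## 2. The optimal hat

Let f be a bounded unimodal density with mode m. In the *two-sided case* f is positive on the whole line. In the *monotone case* it is positive on $[m,\infty)$ and zero elsewhere. As in [6], the transformation T on $(0,\infty)$ has to satisfy four conditions:

a) $T(u)\to-\infty$ as $u\to0$;

b) T is differentiable with $T'>0$, so it has an increasing inverse $G=T^{-1}$;

c) $F(y)=\int_{-\infty}^y G(z)\,dz$ is finite for y in the range of T;

d) $h(x)=T(f(x))$ is concave on the support of f.

We write

$$M=f(m),\qquad H=T(M),\qquad d=\frac{F(H)}{M},\qquad t(M)=\frac{F(H)}{F(H)-F(H-d)}.$$

The constant $t_o$ of [6] is $t(1)$.

Let $L_l$ and $L_r$ be tangents of h at points $x_l<m$ and $x_r>m$. At a corner of h, any supporting line counts as a tangent. The hat is $G(\min(L_l,H,L_r))$. In the monotone case $L_l$ is omitted and the hat is restricted to $[m,\infty)$. If $\alpha$ is the area below the hat, each iteration of the rejection algorithm succeeds with probability $1/\alpha$, so $\alpha$ is the expected number of iterations.

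**Theorem 1:** Let f and T be as above. On each side of m where f is positive, there is a point with

$$f(x)=T^{-1}\Bigl(h(m)-\frac{F(h(m))}{f(m)}\Bigr),\qquad\text{that is,}\qquad h(x)=H-d. \tag{$*$}$$

Choosing these points as $x_l$ and $x_r$ minimizes $\alpha$. The minimum is $M(x_r-x_l)$ in the two-sided case and $M(x_r-m)$ in the monotone case. In both cases it is at most $t(M)$.

**Proof:** Take $m=0$ and consider the side $x\ge0$, where the hat is $G(\min(H,L_r))$. There h is continuous, and it falls from H to $-\infty$ because f is monotone and integrable. So $h(x^*)=H-d$ for some $x^*>0$.

A horizontal tangent gives infinite area. Any other tangent $L_r$ has a slope $-s<0$. It crosses the level H at some $b\ge0$ and the level $H-d$ at $a=b+d/s$. The area below the hat on this side is therefore

$$Mb+\int_b^\infty G\bigl(H-s(x-b)\bigr)\,dx\;=\;Mb+\frac{F(H)}{s}\;=\;Ma. \tag{1}$$

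Since $L_r(x^*)\ge h(x^*)=H-d$, we have $a\ge x^*$, with equality for a tangent at $x^*$. (Such a tangent is not horizontal, since $L_r(0)\ge H$.) So this tangent is optimal, and its area is $Mx^*$.

On $[0,x^*]$ the function h lies above its chord. Hence

$$\int_0^\infty f(x)\,dx\;\ge\;\int_0^{x^*}G\Bigl(H-\frac{d\,x}{x^*}\Bigr)dx\;=\;\frac{x^*}{d}\bigl(F(H)-F(H-d)\bigr)\;=\;\frac{Mx^*}{t(M)}. \tag{2}$$

As f has total mass one, this settles the monotone case. In the two-sided case apply the same argument to $f(-x)$ and add the two sides. □

**Remark:** For every T, the constant $t_o$ is valid if T is applied to the normalized function $f/M$. Precisely, suppose that $T(f/M)$ is concave, build the hat for $f/M$, and multiply it by M. The change of variables to $f(m+x/M)/M$ preserves areas and gives a T-concave density with maximum 1. So Theorem 1 bounds the optimal area by $t(1)=t_o$. This is the statement that the rescaling in [6] justifies.

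## 3. The role of the transformation

The transformations used in [6] are $T_0(u)=\log u$ and $T_c(u)=-u^c$ for $-1<c<0$. Table 1 follows by substituting them into the definitions.

**Table 1**

| $T(u)$ | $\log u$ | $-u^c$ | $-u^{-1/2}$ |
|---|---|---|---|
| $G(y)$ | $e^y$ | $(-y)^{1/c}$ | $y^{-2}$ |
| $F(y)$ | $e^y$ | $\frac{-c}{1+c}(-y)^{1+1/c}$ | $-1/y$ |
| $H-d$ | $H-1$ | $H/(1+c)$ | $2H$ |
| $f(x)$ in $(*)$ | $M/e$ | $M(1+c)^{-1/c}$ | $M/4$ |
| $t(M)$ | $e/(e-1)$ | $1/\bigl(1-(1+c)^{-1-1/c}\bigr)$ | $2$ |

The last line does not depend on M. For these transformations Theorem 1 therefore gives the bound $t_o$ for all T-concave densities in the two-sided and the monotone case, as stated in [6].

For other transformations $t(M)$ can vary with M. The next theorem, which is not needed for Theorem 1, shows that $t(M)$ is always the right constant.

**Theorem 2:** Let T satisfy a) to c), let $M>0$, and let $1\le\beta<t(M)$. In both the monotone and the two-sided case there is a T-concave density with maximum M whose optimal hat has area $\beta$.

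**Proof:** Put $a=\beta/M$ and $s=F(H-d)/(1-\beta/t(M))$. Let h be linear from $(0,H)$ to $(a,H-d)$ and continue it with slope $-s$. Since $F(H-d)=Md\,(1-1/t(M))$ and $\beta\ge1$, we have $s\ge Md\ge d/a$. So h is concave.

By the integrals computed in (1) and (2), the function $f=G(h)$ on $[0,\infty)$ has mass

$$\frac{\beta}{t(M)}+\frac{F(H-d)}{s}=1.$$

Condition $(*)$ holds at a, so by Theorem 1 the optimal area is $Ma=\beta$. For the two-sided case take $f(2|x|)$. □

Consequently, for a given T, the bound $t_o$ holds for all the T-concave densities of Section 2 if and only if $t(M)\le t(1)$ for every M. Whenever it holds, it is thus a consequence of Theorem 1.

**Example:** The transformation $T(u)=\log(u/(1+u))$ satisfies a) to c), with

$$G(y)=\frac{e^y}{1-e^y},\qquad F(y)=-\log(1-e^y)\qquad(y<0).$$

Put $\lambda=\log(1+M)$. Then $F(H)=Md=\lambda$, and

$$F(H)-F(H-d)=\log\bigl(1+M(1-e^{-d})\bigr)\le\log(1+Md)=\log(1+\lambda).$$

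Hence $t_o=\log2/\log(3/2)\approx1.71$, whereas

$$t(M)\ge\frac{\lambda}{\log(1+\lambda)}\to\infty\qquad\text{as } M\to\infty.$$

By Theorem 2, no finite constant bounds the optimal area over all T-concave densities for this T.

## 4. Conclusions

The area below a table-mountain hat is f(m) times its width at the height $G(H-d)$. A hat cannot be narrower than the density, so it is optimal to touch the density at that height. The chords from these points of contact to the mode give a squeeze whose area is exactly $1/t(f(m))$ times that of the hat. These two facts prove the theorem, with no smoothness beyond concavity and with the best possible constant for each value of f(m).
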